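\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\DML}{\mathsf{D}_{\mathrm{ML}}}
\newcommand{\DFA}{\mathsf{D}_{\mathrm{FA}}}
\newcommand{\DLA}{\mathsf{D}_{\mathrm{LA}}}
\newcommand{\DEX}{\mathsf{D}_{\mathrm{EX}}}
\newcommand{\Dlo}{\underline{\mathsf{D}}}
\newcommand{\Dup}{\overline{\mathsf{D}}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}

\begin{document}

\title{A Memory--Delay Threshold for Optimal Diversity\\ in Molecular Timing Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter releases $M$ identical particles at one of finitely many equally spaced instants. Each particle reaches the receiver after an independent delay, whose known density is continuous and positive on its support $(0,\tau)$, $\tau\le\infty$. We ask how much memory and how much waiting are needed to attain the maximum-likelihood (ML) diversity gain, the best exponential decay rate in $M$ of the error probability. The receiver knows $M$, has a clock and $S$ memory states, and must decide by a deadline. A particle released at the last instant misses the deadline with probability $e^{-H}$, where $H\to\infty$. For binary signaling we prove a threshold at
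$S^*=\sqrt M+M/H$.
If $S/S^*\to0$, no receiver has a larger diversity gain than the better of the first-arrival and last-arrival detectors, which use one bit of memory. If $S/S^*\to\infty$, the full ML diversity gain is attainable, although the receiver may have far too few states to count the particles. The same threshold holds for every fixed constellation size when the delay density is unimodal and the symbol spacing is at least its mode.
\end{abstract}

\section{Introduction}

In a molecular timing channel the message is the instant at which particles are released, and the noise is their random travel time \cite{sri,rose,farsad}. A simple way to improve reliability is to release many particles at once. Murin, Farsad, Chowdhury, and Goldsmith \cite{murin} measured the benefit by the {\em system diversity gain}, the exponential rate at which the error probability decays with the number $M$ of particles. The largest gain, $\DML$, is that of maximum-likelihood (ML) detection. They raised two objections to the ML detector: it is too complex for a nano-scale device, and it must wait for every particle. They therefore analyzed detectors that use only the first arrival (FA) or the last arrival (LA), continuing the study in \cite{murinSP}. They computed the gains $\DFA$ and $\DLA$, proved optimality for monotone noise densities, and found numerically that $\max\{\DFA,\DLA\}$ is close to $\DML$ in several other cases.

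These results concern particular detectors. They do not say whether another simple and fast receiver could do better, or what it costs to reach $\DML$. The difference can be large. For diffusive propagation the ratio $\DML/\DFA$ grows without bound as the symbol spacing shrinks (see Section~\ref{sec:examples}).

In this work we answer both questions for binary signaling, for every noise density that is continuous and positive on its support $(0,\tau)$. Complexity is measured by the number $S$ of memory states. The receiver knows $M$ and the noise density, and it may use a clock, randomization, and arbitrary transition rules. Delay is measured by a deadline, which a particle released at the later instant misses with probability $e^{-H}$. Assuming that $H\to\infty$, we show that the best diversity gain is
\begin{align}
\mathsf{D}=\begin{cases}\max\{\DFA,\DLA\}, & 2\le S\ll \sqrt M+M/H,\\ \DML, & S\gg \sqrt M+M/H.\end{cases}\label{eq:intro}
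\end{align}
Thus the combined FA/LA detector of \cite{murin} has {\em exactly} the optimal gain within a very large class of receivers. With no deadline, $\frac12\log_2M-\omega(1)$ bits of memory yield no more gain than a single bit, whereas $\frac12\log_2M+\omega(1)$ bits yield as much as unlimited memory. The result extends to any fixed number of equally spaced symbols if the density is unimodal and the spacing is at least its mode. For three or more symbols at a smaller spacing we obtain only upper and lower bounds on the memory.

Hypothesis testing with finite memory goes back to Cover \cite{cover} and Hellman and Cover \cite{hellman}; see the survey \cite{berg}. That theory concerns independent observations. In this setting Tay, Tsitsiklis, and Win \cite{tay} showed that the error probability of a long tandem of one-bit relays decays subexponentially. The work closest to ours in technique is that of Wang \cite{wang}. It shows that a deterministic time-varying machine needs $\Omega(n)$ states to count the ones among $n$ bits to within $n/3$ (randomized counters are treated in \cite{nelson}). These results suggest that improving on the FA and LA detectors should take order $M$ states, which is also the cost of counting the arrivals directly.

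The timing channel behaves differently, because the arrivals are {\em sorted} and their {\em total is known}. A counter modulo $N$ overflows at every $N$th order statistic, and its final content is known in advance. The same register can therefore carry a weighted tally of its own overflows, which is recovered at the end by subtraction. The tally fits when $M/N\ll N$, and this explains the square root in \eqref{eq:intro}. The reuse of an occupied register is reminiscent of catalytic computation \cite{catalytic}. The known total is also the main obstacle in the converse, since two arrival patterns that confuse the receiver must account for {\em exactly} the same number of particles. We overcome it by combining a probabilistic counterpart of Wang's potential function with a zero-sum argument. To our knowledge, neither half of \eqref{eq:intro} was previously known.

Section~\ref{sec:form} describes the model and states the main theorem. Section~\ref{sec:ach} constructs the receiver. Section~\ref{sec:conv} proves the converse, and also shows that the underlying counter is order-optimal for any fixed number of statistics. Section~\ref{sec:examples} treats specific densities, and Section~\ref{sec:conc} concludes.

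{\bf {\slshape Notation}:} Logarithms are natural unless a base is shown. We write $\Poi(k;\mu)=e^{-\mu}\mu^k/k!$, and use the conventions $1/\infty=0$ and $0\cdot\infty=0$. Asymptotic notation refers to $M\to\infty$, with the noise density and the constellation fixed.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model}

We use the one-shot model of \cite{murin}. The release time $X$ is uniform on $\{0,\Delta,\dots,(L-1)\Delta\}$, where $L\ge2$ and $\Delta>0$. The arrival times are
\begin{align}
Y_m=X+Z_m,\qquad m=1,\dots,M.
\end{align}
The following assumptions hold throughout.
\begin{enumerate}[label=\emph{\roman*})]
\item The particles are indistinguishable, and each is observed once, at its arrival time.
\item The delays $Z_m$ are i.i.d.\ and independent of $X$, with density $f_Z$ and distribution function $F_Z$.
\item The density $f_Z$ is continuous and positive on $(0,\tau)$ and zero elsewhere, where $\Delta<\tau\le\infty$.
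\end{enumerate}
The arrival density under symbol $i$ is $p_i(t)=f_Z(t-i\Delta)$. Let $m_Z\in[0,\infty]$ be the infimum of all $z\ge0$ such that $f_Z$ is nonincreasing on $(z,\infty)$. For a unimodal density, $m_Z$ is the smallest mode.

\subsection{Finite-State Receivers With a Deadline}

\begin{definition}
An $(S,T)$ receiver, $T\le\infty$, occupies one of $S$ states at each time $t\in[0,T]$, starting from a fixed state. Given the arrivals, its state is a Markov process. The transition probabilities from time $t$ to time $t'$ are measurable functions of the arrival times in $(t,t']$, and may depend on $t$ and $t'$. The decision is a possibly randomized function of the state at time $T$.
\end{definition}

This is a continuous-time version of the time-varying machines of \cite{cover}. All the rules may depend on $M$, $f_Z$, and the constellation. A particle that arrives after $T$ is called {\em late}. For a sequence of deadlines $T_M$, define
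\begin{align}
H_M=-\log\Pr\{Z_1>T_M-(L-1)\Delta\}\in[0,\infty].
\end{align}
A particle is late with probability at most $e^{-H_M}$, with equality under the last symbol. We assume that $H_M\to\infty$. This includes the case of no deadline, where $H_M=\infty$. Fixed deadlines are discussed in Remark~\ref{rem:fixed}.

Let $P_\varepsilon^{(M)}$ be the infimum of the error probability over all $(S_M,T_M)$ receivers, and set
\begin{align}
\Dlo=\liminf_{M\to\infty}\frac{-\log P_\varepsilon^{(M)}}{M},\qquad
\Dup=\limsup_{M\to\infty}\frac{-\log P_\varepsilon^{(M)}}{M}.
\end{align}
When the two coincide, their value $\mathsf D$ is the optimal diversity gain.

\subsection{The Benchmark Detectors and the Threshold}

The gains derived in \cite{murin}, written here for $L$ symbols, are
\begin{align}
\DML=\min_{i\ne j}\sup_{0<s<1}\left(-\log\int p_i^{1-s}p_j^{s}\,dt\right),\quad
\DFA=-\log(1-F_Z(\Delta)),\quad
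\DLA=-\log F_Z(\tau-\Delta).
\end{align}
All three are finite since $\Delta<\tau$, and $\DLA=0$ if $\tau=\infty$. The gain of the better extreme arrival is denoted by
\begin{align}
\DEX=\max\{\DFA,\DLA\}.
\end{align}

\begin{proposition}\label{prop:bench}
If $S_M\ge L$, then $\DEX\le\Dlo\le\Dup\le\DML$.
\end{proposition}

\begin{IEEEproof}
The last inequality is Chernoff's theorem \cite{chernoff} (see also \cite[Prop.~1]{murin}), applied to the minimizing pair of symbols.

The FA detector outputs the largest index $i$ such that nothing has arrived by time $i\Delta$. It needs $L$ states and has finished by time $(L-1)\Delta$. It errs only if every delay exceeds $\Delta$, an event of probability $e^{-M\DFA}$.

For $\tau<\infty$, the LA detector outputs the smallest $i$ such that no arrival has been observed after $i\Delta+\tau$. It also needs $L$ states. It errs only if every particle is late or has delay at most $\tau-\Delta$. This has probability at most $(F_Z(\tau-\Delta)+e^{-H_M})^M=e^{-M\DLA+o(M)}$.
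\end{IEEEproof}

Our main result locates the transition between the two ends of this range.

\begin{theorem}\label{thm:main}
Suppose that $L=2$ or $\Delta\ge m_Z$. Let $H_M\to\infty$ and $S_M\ge L$, and define
\begin{align}
S_M^*=\sqrt M+\frac{M}{H_M}.
\end{align}
\begin{enumerate}[label=(\alph*)]
\item If $S_M/S_M^*\to0$, then $\mathsf D=\max\{\DFA,\DLA\}$.
\item If $S_M/S_M^*\to\infty$, then $\mathsf D=\DML$.
\end{enumerate}
\end{theorem}

In view of Proposition~\ref{prop:bench}, part (b) is the case $d=1$ of Theorem~\ref{thm:ach} below, and part (a) follows from Theorem~\ref{thm:conv}.

\section{Attaining the ML Diversity Gain}\label{sec:ach}

\subsection{A Counter That Records Its Own Overflows}

We first show how to approximate $d$ sums over the arrivals when at most $U$ of the $M$ particles are missing. Define
\begin{align}
\sigma_d(M,U)=M^{d/(d+1)}+M(U/M)^{1/d}.
\end{align}
Note that $S_M^*=\sigma_1(M,M/H_M)$.

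\begin{proposition}\label{prop:counter}
Fix positive integers $d,V,K$ and a number $\eta\in(0,1]$. Let $v_1,\dots,v_d$ take values in $\{0,\dots,V\}$ and be constant on each of $K$ intervals that partition $(0,\infty)$. Let $U=o(M)$ be a nonnegative integer. For all large $M$ there is a deterministic machine with
\begin{align}
N=\left\lceil (36V/\eta)\,\sigma_d(M,U)\right\rceil
\end{align}
states that has the following property. For all arrivals $y_1<\dots<y_{M'}$ with $M-U\le M'\le M$, its final state determines each of the sums $\sum_m v_l(y_m)$, $l=1,\dots,d$, to within $\eta M$.
\end{proposition}

\begin{IEEEproof}
Put $C=36V/\eta$ and $Q=M/N$. Since $N=o(M)$, we may assume $Q\ge1$. Define
\begin{align*}
B=\lceil 8VQ\rceil\le 9VQ,\qquad E=\lfloor N/B^d\rfloor.
\end{align*}
From $N\ge CM^{d/(d+1)}$ we get $N/B^d\ge C^{d+1}/(9V)^d\ge1$. Hence $E\ge1$ and $E\ge N/(2B^d)$. From $N\ge CM(U/M)^{1/d}$ we get $(U/M)Q^d\le C^{-d}$. Therefore
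\begin{align}
\frac UE\le 2\,\frac UM\,QB^d\le 2\left(\frac{9V}{C}\right)^dQ\le\frac{\eta Q}{2}.\label{eq:UE}
\end{align}
Define the restart value
\begin{align}
\phi(t)=E\sum_{l=1}^d v_l(t)B^{l-1},\qquad\text{so that}\qquad 0\le\phi(t)\le 2VEB^{d-1}\le\frac{N}{4Q}.\label{eq:phi}
\end{align}

The machine holds a number $c\in\{0,\dots,N-1\}$, initially $0$. Upon an arrival at time $t$ it performs
\begin{align}
c\leftarrow\begin{cases}c+1,&c<N-1,\\ \phi(t),&c=N-1.\end{cases}\label{eq:counter}
\end{align}
The second case is an {\em overflow}. Let $t_1,\dots,t_R$ be the overflow times. They divide the arrivals into $R$ cycles, each ending with an overflow, and a remainder of fewer than $N$ arrivals. By \eqref{eq:phi}, a cycle contains between $N-N/(4Q)$ and $N$ arrivals. Thus $R\le2Q$, and
\begin{align*}
\Sigma_l\triangleq\sum_{j=1}^Rv_l(t_j)\le2VQ\le B/4.
\end{align*}

We first recover the $\Sigma_l$. The final state is $c=M'-RN+\sum_j\phi(t_j)$. With $x=U-(M-M')\in[0,U]$, this gives
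\begin{align}
c-M+U\equiv G\pmod N,\qquad\text{where}\quad G=x+E\sum_{l=1}^d\Sigma_lB^{l-1}.
\end{align}
By \eqref{eq:UE}, the numbers $\Sigma_1+\lfloor x/E\rfloor,\Sigma_2,\dots,\Sigma_d$ are all smaller than $B$. They are therefore the base-$B$ digits of $\lfloor G/E\rfloor$, and $0\le G<EB^d\le N$. Consequently $c$ determines $G$ and these digits. Denoting the digits by $\hat\Sigma_l$, we have $|N\hat\Sigma_l-N\Sigma_l|\le\eta M/2$.

It remains to compare $N\Sigma_l$ with $\sum_mv_l(y_m)$. A cycle contained in one interval of the partition contributes at most $VN/(4Q)$ to the absolute difference. At most $K-1$ cycles are not of this kind. Each of those, and the remainder, contributes at most $VN$. The absolute difference is thus at most $(K+1)VN$, which is below $\eta M/2$ for large $M$.
\end{IEEEproof}

\begin{remark}[{\em Relation to order statistics}]
The overflow times are about $M/N$ almost evenly spaced order statistics of the arrivals. The machine \eqref{eq:counter} is thus a detector based on order statistics, although it stores none of them.
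\end{remark}

\subsection{The Resulting Diversity Gain}

\begin{theorem}\label{thm:ach}
Let $d\in\{1,\dots,L-1\}$ satisfy $d=L-1$ or $d\Delta\ge m_Z$. If $H_M\to\infty$ and
\begin{align}
\frac{S_M}{M^{d/(d+1)}+MH_M^{-1/d}}\to\infty,\label{eq:achcond}
\end{align}
then $\mathsf D=\DML$, and deterministic receivers suffice.
\end{theorem}

\begin{IEEEproof}
Fix $\epsilon>0$.

{\em Step 1: Integer scores.} For each ordered pair $i\ne j$, choose $s=s_{ij}\in(0,1)$ with $\int p_i^{1-s}p_j^s\,dt<e^{-\DML+\epsilon}$. There is a partition of $(0,\infty)$ into finitely many intervals whose probabilities $p_{i,k}$ satisfy
\begin{align}
\sum_kp_{i,k}^{1-s}p_{j,k}^s<e^{-\DML+\epsilon}\qquad\text{for all } i\ne j.\label{eq:quant}
\end{align}
To see this, take one unbounded interval that has small probability under every symbol, and cut the rest into short equal intervals. On the bounded part the interval averages of $p_i$ converge to $p_i$ in $L^1$. Moreover, $\int p^{1-s}q^s$ is $L^1$-continuous in $(p,q)$ by H\"older's inequality.

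Since \eqref{eq:quant} is strict, we can choose $\zeta\in(0,\epsilon)$ and nonnegative integers $w_{i,k}$ such that $q_{i,k}=e^{-\zeta w_{i,k}}\ge p_{i,k}$ and \eqref{eq:quant} still holds with $q$ in place of $p$. Let $w_i(t)=w_{i,k}$ on the $k$th interval. Define $A_i=\sum_{m=1}^Mw_i(Y_m)$, where late particles are included. Under symbol $i$, Markov's inequality gives
\begin{align}
\Pr\{A_j\le A_i+M\}\le e^{s\zeta M}\left(\sum_kp_{i,k}\Big(\frac{q_{j,k}}{q_{i,k}}\Big)^s\right)^M\le e^{-M(\DML-2\epsilon)}.\label{eq:markov}
\end{align}

{\em Step 2: Late particles.} Let $U=\lfloor\DML M/H_M\rfloor=o(M)$. More than $U$ particles are late with probability at most
\begin{align}
\binom{M}{U+1}e^{-(U+1)H_M}\le e^{-M\DML+o(M)}.\label{eq:late}
\end{align}

{\em Step 3: The receiver.} At the first arrival, the receiver finds the largest index $i^*$ for which $i^*\Delta$ precedes that arrival. It stores $i_0=\max\{i^*-d,0\}$, and regards $i_0,\dots,i_0+d$ as the candidates. Beginning with that same arrival, it runs the machine of Proposition~\ref{prop:counter} with
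\begin{align*}
v_l=w_{i_0+l}-w_{i_0}+w_{\max},\qquad V=2w_{\max}+1,\qquad\eta=1/4,
\end{align*}
where $w_{\max}=\max_{i,k}w_{i,k}$. This takes at most $LN+1=O(\sigma_d(M,U))$ states. By \eqref{eq:achcond}, that is at most $S_M$ for large $M$.

If at most $U$ particles are late, the final state determines each difference $A_{i_0+l}-A_{i_0}$ to within $M/4+VU\le M/2$. The receiver outputs the candidate with the smallest estimated difference, the estimate for $l=0$ being zero. Suppose that the transmitted symbol $i$ is a candidate and that $j\ne i$ is output. Then $A_j\le A_i+M$, which is the event in \eqref{eq:markov}.

{\em Step 4: The candidate list.} If $d=L-1$, every symbol is a candidate. Otherwise $d\Delta\ge m_Z$. The transmitted symbol satisfies $i\le i^*\le i_0+d$, so it is missed only if $i^*\ge i+d+1$. In that case every delay exceeds $(d+1)\Delta$. Since $p_1\ge p_0$ on $(\Delta+m_Z,\infty)$,
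\begin{align*}
e^{-\DML}\ge\inf_{0<s<1}\int p_0^{1-s}p_1^s\,dt\ge1-F_Z(\Delta+m_Z)\ge1-F_Z((d+1)\Delta).
\end{align*}
Hence the symbol is missed with probability at most $e^{-M\DML}$.

Adding this bound to \eqref{eq:late} and to the bounds \eqref{eq:markov} yields $\Dlo\ge\DML-2\epsilon$. Letting $\epsilon\to0$ and using Proposition~\ref{prop:bench} completes the proof.
\end{IEEEproof}

\begin{remark}[{\em Use of the clock}]
For a fixed $\epsilon$, this receiver only needs to know the deadline and which of finitely many intervals contains the current time. These intervals do not depend on $M$. The converse below allows a perfect clock.
\end{remark}

\section{Optimality of the FA and LA Detectors}\label{sec:conv}

We now show that a receiver below the threshold can be led through the same sequence of states by two arrival patterns, one for each of two adjacent symbols. The patterns are built in short time windows, and are then adjusted so that each accounts for exactly $M$ particles.

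\subsection{Confusion Within One Window}

The first lemma limits what a receiver can learn about the rate of a Poisson process.

\begin{lemma}\label{lem:overlap}
Consider a receiver with $S$ states that is in a given state at the start of a bounded time window. For $i=0,1$, let $P_i$ be the law of its state at the end of the window when the arrivals in the window form a homogeneous Poisson process with mean count $\mu_i>0$. Then
\begin{align}
\sum_s\min\{P_0(s),P_1(s)\}\ge\exp\left(-2\sqrt{S(\mu_0-\mu_1)\log(\mu_0/\mu_1)}\right).
\end{align}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:overlap}.
\end{IEEEproof}

For a given window, let $W(s'|s,k)$ be the probability of moving from state $s$ to state $s'$ when the window contains exactly $k$ independent, uniformly placed arrivals.

\begin{lemma}\label{lem:two}
For all $0<a<b$ and $\epsilon>0$ there is a constant $C\ge1$ with the following property. Let $\ell\ge CS$ and $\mu_0,\mu_1\in[a\ell,b\ell]$. For every receiver with $S$ states, every window, and every state $s$, there are a state $s'$ and nonnegative integers $k_0,k_1$ such that
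\begin{align}
|k_i-\mu_i|\le\epsilon\ell\quad\text{and}\quad W(s'|s,k_i)\ge e^{-\epsilon\ell},\qquad i=0,1.
\end{align}
\end{lemma}

\begin{IEEEproof}
We have $\log S\le\sqrt{S\ell}\le\ell/\sqrt C$. By Lemma~\ref{lem:overlap}, some state $s'$ therefore satisfies
\begin{align*}
P_i(s')\ge S^{-1}e^{-2\sqrt{Sb\ell\log(b/a)}}\ge e^{-c_1\ell/\sqrt C},\qquad i=0,1,
\end{align*}
where $c_1=1+2\sqrt{b\log(b/a)}$. The Chernoff bound gives a constant $c_2\in(0,\epsilon]$, depending only on $b$ and $\epsilon$, such that a Poisson variable of mean $\mu_i$ differs from $\mu_i$ by more than $\epsilon\ell$ with probability at most $2e^{-c_2\ell}$. If no suitable $k_i$ existed, then
\begin{align*}
P_i(s')=\sum_k\Poi(k;\mu_i)W(s'|s,k)\le3e^{-c_2\ell}.
\end{align*}
Since $\ell\ge C$, the two bounds are incompatible for large $C$.
\end{IEEEproof}

\subsection{Matching the Number of Particles}

The next lemma balances the totals. Part (a) uses the classical argument that bounds minimal solutions of a linear Diophantine equation \cite{lambert}. Its two parts produce the two terms of $S_M^*$.

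\begin{lemma}\label{lem:zero}
Let $\Lambda\ge1$ and $\delta_1,\dots,\delta_n$ be integers with $|\delta_j|\le\Lambda$, and let $\Gamma=|\sum_j\delta_j|$.
\begin{enumerate}[label=(\alph*)]
\item Some index set $\mJ$ satisfies $\sum_{j\in\mJ}\delta_j=0$ and $\sum_{j\notin\mJ}|\delta_j|\le\Gamma+4\Lambda^2$.
\item Some index set $\mJ$ satisfies $0\le\sum_{j\in\mJ}\delta_j<2\Lambda$ and $\sum_{j\notin\mJ}|\delta_j|\le\Gamma+2\Lambda$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:zero}.
\end{IEEEproof}

\begin{theorem}\label{thm:conv}
For every $L\ge2$ and $0<\Delta<\tau$, if $H_M\to\infty$ and $S_M/S_M^*\to0$, then $\Dup\le\DEX$.
\end{theorem}

\begin{IEEEproof}
Write $S=S_M$, and note that $S=o(M)$. Call the symbols $L-2$ and $L-1$ hypotheses $0$ and $1$, and denote their arrival densities by $\tilde p_0$ and $\tilde p_1$. All estimates below are uniform over $(S,T_M)$ receivers.

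{\em Step 1: Restriction to the common support.} Both densities are continuous and positive on
\begin{align*}
\mathcal O=\big((L-1)\Delta,\ (L-2)\Delta+\tau\big).
\end{align*}
Their masses on $\mathcal O$ are $e^{-\DFA}$ and $e^{-\DLA}$, respectively. Fix $\gamma>0$ and put $\alpha=e^{-\DEX-\gamma}$, which is smaller than both masses. Using lower Riemann sums, we find an interval $\mI=(t_0,t_1]$ with closure in $\mathcal O$, a partition of $\mI$ into $K$ equal cells, and probability densities $g_0,g_1$ on $\mI$, positive and constant on each cell, such that $\tilde p_i\ge\alpha g_i$.

Choose also $\mI'=(t_1,t_2]$ with closure in $\mathcal O$, and $\beta\in(0,1)$ with $\tilde p_i\ge\beta/|\mI'|$ on $\mI'$ for $i=0,1$. Since $H_M\to\infty$, we have $T_M>t_2$ for large $M$. Under hypothesis $i$, an arrival time can now be generated as follows. With probability $\alpha$ it is drawn from $g_i$. With probability $\beta$ it is drawn uniformly from $\mI'$. Otherwise it is drawn from a residual law, which accounts for all late particles. Finally, fix $a,b>0$ with $2a\le|\mI|g_i\le b$ on $\mI$. Necessarily $b\ge1$.

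{\em Step 2: A common sequence of states.} Fix $\epsilon\in(0,1/4)$. Take $C$ from Lemma~\ref{lem:two}, and enlarge it so that
\begin{align}
1+\log(1+2b\ell)\le\epsilon\ell\qquad\text{for all }\ell\ge C.\label{eq:largeC}
\end{align}
For large $M$ there is a multiple $n$ of $K$ such that $\ell=M/n\in[CS,2CS]$. Cut $\mI$ into $n$ equal windows $\mI_1,\dots,\mI_n$, and set
\begin{align*}
\mu_{i,j}=(1-2\epsilon)M\int_{\mI_j}g_i\,dt\in[a\ell,b\ell].
\end{align*}
If nothing arrives by $t_0$, some state $s_0$ is occupied at $t_0$ with probability at least $1/S$. Applying Lemma~\ref{lem:two} to the windows in turn, we obtain states $s_1,\dots,s_n$ and counts $k_{i,j}\le2b\ell$ such that
\begin{align}
|k_{i,j}-\mu_{i,j}|\le\epsilon\ell,\qquad W_j(s_j|s_{j-1},k_{i,j})\ge e^{-\epsilon\ell},\label{eq:path}
\end{align}
where $W_j$ refers to the window $\mI_j$. Either count may be used in any window without changing the sequence of states.

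{\em Step 3: Exact totals.} Let $\delta_j=k_{0,j}-k_{1,j}$ and $\Lambda=\lceil2b\ell\rceil=O(S)$. Since $\sum_j\mu_{0,j}=\sum_j\mu_{1,j}$, \eqref{eq:path} gives $|\sum_j\delta_j|\le2\epsilon M$.

If $H_M\ge\sqrt M$, then $S_M^*\le2\sqrt M$ and $\Lambda^2=o(M)$, and we take $\mJ$ from Lemma~\ref{lem:zero}(a). Otherwise $S_M^*\le2M/H_M$ and $\Lambda H_M=o(M)$, and we take $\mJ$ from Lemma~\ref{lem:zero}(b). In both cases, the integer $u_1=\sum_{j\in\mJ}\delta_j\ge0$ and the set $\mJ$ satisfy, for large $M$,
\begin{align}
u_1H_M=o(M),\qquad\sum_{j\notin\mJ}|\delta_j|\le3\epsilon M.\label{eq:balance}
\end{align}
Set $u_0=0$ and $n_{0,j}=k_{0,j}$ for all $j$. Set $n_{1,j}=k_{1,j}$ for $j\in\mJ$, and $n_{1,j}=k_{0,j}$ for $j\notin\mJ$. Let $r=M-\sum_jk_{0,j}$, which lies in $[\epsilon M,3\epsilon M]$ by \eqref{eq:path}. For $i=0,1$ we then have
\begin{align}
\sum_jn_{i,j}+r+u_i=M,\qquad\sum_j|n_{i,j}-\mu_{i,j}|\le4\epsilon M.\label{eq:totals}
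\end{align}

{\em Step 4: The probability of the two patterns.} Under hypothesis $i$, let $\mathcal E_i$ be the following event. For every $j$, exactly $n_{i,j}$ particles are drawn from $g_i$ and fall in $\mI_j$. Exactly $r$ particles are drawn from the uniform law on $\mI'$. The remaining $u_i$ particles are late.

Put $k=\sum_jn_{i,j}$. Then $\Pr(\mathcal E_i)$ equals $\frac{M!}{k!\,r!\,u_i!}\alpha^k\beta^re^{-u_iH_M}$ times the probability that $k$ samples from $g_i$ have window counts $(n_{i,j})_j$. The latter probability is $\prod_j\Poi(n_{i,j};\mu_{i,j})/\Poi(k;(1-2\epsilon)M)$. Hence
\begin{align}
\Pr(\mathcal E_i)\ge\alpha^M\beta^{3\epsilon M}e^{-u_iH_M}\prod_j\Poi(n_{i,j};\mu_{i,j}).\label{eq:Ei}
\end{align}
For $\mu\in[a\ell,b\ell]$ and an integer $x\in[0,2b\ell]$, the inequalities $\log x!\le x\log x-x+1+\log(1+x)$ and $x\log(x/\mu)-x+\mu\le(x-\mu)^2/\mu$ give
\begin{align*}
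-\log\Poi(x;\mu)\le\frac{2b}{a}|x-\mu|+1+\log(1+2b\ell).
\end{align*}
By \eqref{eq:largeC} and \eqref{eq:totals}, the product in \eqref{eq:Ei} is therefore at least $e^{-(1+8b/a)\epsilon M}$.

{\em Step 5: The error probability.} Given $\mathcal E_i$, the arrivals are independent and uniform within their windows. By \eqref{eq:path}, the receiver passes through $s_0,\dots,s_n$ with conditional probability at least $S^{-1}e^{-\epsilon M}$. After that, under both hypotheses, it observes $r$ uniform arrivals in $\mI'$ and nothing else until $T_M$. Its decision then has the same conditional law under both hypotheses, so under one of them it is wrong with probability at least $1/2$. Thus
\begin{align*}
P_\varepsilon^{(M)}\ge\frac{1}{2LS}\,\alpha^M\beta^{3\epsilon M}e^{-(2+8b/a)\epsilon M-o(M)},
\end{align*}
where \eqref{eq:balance} was used. It follows that
\begin{align*}
\Dup\le\DEX+\gamma+\epsilon\left(2+8b/a+3\log(1/\beta)\right).
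\end{align*}
The constants $a,b,\beta$ do not depend on $\epsilon$. Letting $\epsilon\to0$ and then $\gamma\to0$ proves the theorem, and with it Theorem~\ref{thm:main}.
\end{IEEEproof}

\begin{remark}[{\em Fixed deadlines}]\label{rem:fixed}
Let $\tau=\infty$, and fix a finite deadline $T\ge(L-1)\Delta$. A receiver with deadline $T$ also meets any later deadline, since it can freeze its state. Given $S_M=o(M)$, apply Theorem~\ref{thm:conv} with deadlines for which $H_M=\sqrt{M/S_M}$. This shows that the FA detector has the largest diversity gain among all receivers with deadline $T$ and $o(M)$ states.
\end{remark}

\subsection{Optimality of the Counter}

The same method shows that the order of $N$ in Proposition~\ref{prop:counter} cannot be reduced for any $d$.

\begin{theorem}\label{thm:count}
Fix $K=d+1\ge2$ consecutive bounded time intervals and $0<\eta\le1/(15K)$. Let $U=o(M)$ be a nonnegative integer. Consider deterministic machines whose final state determines the number of arrivals in each interval to within $\eta M$, for every pattern of between $M-U$ and $M$ arrivals, all lying in these intervals. The least number of states of such a machine is $\Theta(\sigma_d(M,U))$.
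\end{theorem}

\begin{IEEEproof}
For the upper bound, apply Proposition~\ref{prop:counter}, with accuracy $\eta/(2d)$, to the indicators of the first $d$ intervals. Estimate the last count by subtracting the others from $M$.

For the lower bound, suppose that $S=o(\sigma_d(M,U))$ states suffice along a sequence of values of $M$. Take $C$ from Lemma~\ref{lem:two} with $a=1$, $b=2$, and $\epsilon=1/4$. Put $\ell=CS$ and $m=\lfloor M/(3K\ell)\rfloor$, so that $m\to\infty$. Set aside the second half of the last interval. Cut its first half, and each of the other intervals, into $m$ windows.

Applying Lemma~\ref{lem:two} successively with $\mu_0=2\ell$ and $\mu_1=\ell$ gives a sequence of states and, in each window $j$, two placements of arrivals that both follow this sequence. Each placement has at most $3\ell$ arrivals, and the two sizes differ by some $\delta_j\in[\ell/2,2\ell]$. Any choice of placements has at most $M$ arrivals in total. Define
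\begin{align*}
\lambda=1+\left\lfloor\frac{U}{Km}\right\rfloor,\qquad e_j=\lfloor\delta_j/\lambda\rfloor,\qquad h=\left\lceil(2K\ell/\lambda)^{1/d}\right\rceil.
\end{align*}
We have $\ell/\lambda\le\min\{\ell,M/U\}$, with $M/0=\infty$. If the first term of $\sigma_d$ is the larger one, our assumption gives $\ell=o(m^d)$. If the second is larger, it gives $M/U=o(m^d)$. Hence $h=o(m)$.

List $h$ unused windows in each interval. For $\mathbf x\in\{0,\dots,h\}^K$, add up $e_j$ over the first $x_k$ listed windows of interval $k$, for all $k$. The result is an integer between $0$ and $2Kh\ell/\lambda\le h^K$. Since $(h+1)^K>h^K+1$, two vectors give the same sum. Their difference defines a nonempty set of windows with signs, constant within each interval, for which the signed sum of the $e_j$ is zero. Mark these windows as used. Repeat until some interval $k^*$ has fewer than $h$ unused windows. By reversing all the signs in a set where necessary, make every sign in interval $k^*$ positive.

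Now form two patterns. In a positive window the first pattern takes the larger placement and the second takes the smaller. In a negative window they do the opposite, and in an unused window they agree. Their totals differ by at most $Km(\lambda-1)\le U$. Add the same arrivals to both, in the part set aside, so that the larger total becomes $M$. Both patterns are admissible, and they end in the same state. However, for large $M$ their counts in interval $k^*$ differ by at least $(m-h)\ell/2\ge M/(7K)>2\eta M$, a contradiction.
\end{IEEEproof}

\section{Results for Specific Densities}\label{sec:examples}

Let $L=2$. Free diffusion gives the L\'evy density, and diffusion with drift gives the inverse Gaussian (IG) density \cite{farsad,sri}. They are, respectively,
\begin{align*}
f_Z(z)=\sqrt{\frac{c}{2\pi z^3}}\,e^{-\frac{c}{2z}}\qquad\text{and}\qquad f_Z(z)=\sqrt{\frac{c}{2\pi z^3}}\,e^{-\frac{c(z-\mu)^2}{2\mu^2z}},\qquad z>0.
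\end{align*}
For both, $\DEX=\DFA$, and the two gains in Theorem~\ref{thm:main} are always different.

\begin{proposition}
For the L\'evy and IG densities with $L=2$, $\DML>\DFA$ for every $\Delta>0$. Moreover, $\DML/\DFA\to\infty$ as $\Delta\to0$.
\end{proposition}

\begin{IEEEproof}
Let $\Phi(s)=\int_\Delta^\infty p_0^{1-s}p_1^s\,dt$, so that $\Phi(0)=e^{-\DFA}$. As $s$ decreases from $1$ to $0$, the function $p_0\,(1-(p_1/p_0)^s)/s$ increases from the integrable function $p_0-p_1$ to $p_0\log(p_0/p_1)$. By monotone convergence,
\begin{align*}
\lim_{s\downarrow0}\frac{\Phi(0)-\Phi(s)}{s}=\int_\Delta^\infty p_0\log\frac{p_0}{p_1}\,dt=+\infty.
\end{align*}
The integral diverges because $p_0(\Delta)>0$ and $-\log f_Z(z)\sim c/(2z)$ as $z\downarrow0$. Thus $\Phi(s)<\Phi(0)$ for small $s$, which proves the first claim.

As $\Delta\to0$, we have $\DFA=O(e^{-c/(3\Delta)})$. The total variation distance $\rho$ between $p_0$ and $p_1$ is at least $F_Z(1)-F_Z(1-\Delta)\sim f_Z(1)\Delta$. The standard inequality $\Phi(1/2)\le\sqrt{1-\rho^2}$ gives $\DML\ge\rho^2/2$, and the second claim follows.
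\end{IEEEproof}

The L\'evy tail satisfies $1-F_Z(T)\sim\sqrt{2c/(\pi T)}$, and the IG tail satisfies $-\log(1-F_Z(T))\sim cT/(2\mu^2)$. Table~\ref{tab} lists the resulting thresholds.

\begin{table}[h]
\centering
\caption{The memory threshold for binary signaling.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Density & Deadline & $H_M$ & Order of $S_M^*$\\
\hline\hline
L\'evy & $T_M\to\infty$ & $\sim\frac12\log T_M$ & $\sqrt M+M/\log T_M$\\
\hline
IG & $T_M\to\infty$ & $\sim cT_M/(2\mu^2)$ & $\sqrt M+M/T_M$\\
\hline
Either one, truncated at $\tau$ and normalized & $T_M\ge\tau+\Delta$ & $\infty$ & $\sqrt M$\\
\hline
\end{tabular}
\end{table}

For example, consider a receiver with $M^\kappa$ states. If $\kappa<1/2$, no amount of waiting raises its gain above $\DFA$. If $1/2<\kappa<1$ and the noise is IG, the optimal gain is $\DML$ when $T_M\gg M^{1-\kappa}$, and $\DFA$ when $1\ll T_M\ll M^{1-\kappa}$. For L\'evy noise the same holds with $\log T_M$ in place of $T_M$. Without drift, such a receiver must therefore wait for a time exponential in $M^{1-\kappa}$ to improve on the gain of the first arrival.

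\section{Conclusion}\label{sec:conc}

For binary signaling with a known number of particles and $H\to\infty$, the memory and the delay of the receiver are tied together by the single quantity $\sqrt M+M/H$. Well below it, the better of the FA and LA detectors has the optimal diversity gain. Well above it, a counter with time-dependent restart values attains the ML gain. The same is true for larger equally spaced constellations when $\Delta\ge m_Z$.

Two cases remain open. We have not determined the gain when $S_M$ is a constant multiple of $S_M^*$. Also, for $L\ge3$ and $\Delta<m_Z$, there is a gap between Theorem~\ref{thm:conv} and Theorem~\ref{thm:ach}, which then uses $d=\min\{L-1,\lceil m_Z/\Delta\rceil\}$ statistics. Theorem~\ref{thm:count} shows that $d$ statistics cannot in general be computed with fewer states in order of magnitude, but it does not show that detection needs all of them.

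\appendices

\section{Proof of Lemma \ref{lem:overlap}}\label{app:overlap}

The proof follows the principle behind Wang's potential function \cite[Sec.~2.2]{wang}: in one step, a machine with few states can make progress at only a few decision thresholds. Here the thresholds apply to the log-likelihood ratio.

We may assume $\mu_0\ne\mu_1$. Let $w=|\log(\mu_0/\mu_1)|$. Cut the window into $\nu$ equal slots, and first consider the following process in place of the Poisson process. Under hypothesis $i$, each slot independently contains one uniformly placed arrival with probability $\mu_i/\nu$, and is empty otherwise. Let $Q_i$ be the law of one slot. For large $\nu$,
\begin{align*}
e^{-w}\le\frac{dQ_0}{dQ_1}\le e^w,\qquad\int\min\{dQ_0,dQ_1\}=1-\frac{|\mu_0-\mu_1|}{\nu}\triangleq e^{-\xi/\nu}.
\end{align*}

Let $P_i^j$ be the law of the state after $j$ slots. For $\theta\ge0$ define
\begin{align*}
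G_j(\theta)=\sum_s\min\{P_0^j(s),\,e^\theta P_1^j(s)\},
\end{align*}
so that $G_0(\theta)=1$. The transition rule is the same under both hypotheses, and a minimum of sums is at least the sum of the minima. Hence
\begin{align}
G_{j+1}(\theta)\ge\sum_s\int\min\{P_0^j(s)\,dQ_0,\ e^\theta P_1^j(s)\,dQ_1\}.\label{eq:step}
\end{align}
Each term on the right is at least $e^{-\xi/\nu}$ times the corresponding term of $G_j(\theta)$. Moreover, the two terms are {\em equal} unless $P_0^j(s)$ and $P_1^j(s)$ are positive and
\begin{align*}
\left|\theta-\log\frac{P_0^j(s)}{P_1^j(s)}\right|<w.
\end{align*}
Indeed, outside this case the same argument attains the minimum in \eqref{eq:step} for every content of the slot. There is therefore a set $\mathcal B_j$ of Lebesgue measure at most $2wS$ such that
\begin{align*}
\log G_{j+1}(\theta)\ge\log G_j(\theta)-\frac{\xi}{\nu}\,\mathbf 1\{\theta\in\mathcal B_j\}.
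\end{align*}
Sum over the $\nu$ slots and integrate over $\theta\in[0,A]$. Since $G_\nu(\theta)\le e^\theta G_\nu(0)$, we obtain
\begin{align*}
A\log G_\nu(0)+\frac{A^2}{2}\ge\int_0^A\log G_\nu(\theta)\,d\theta\ge-2wS\xi.
\end{align*}
The choice $A=2\sqrt{wS\xi}$ gives $\log G_\nu(0)\ge-2\sqrt{wS\xi}$.

Finally, let $\nu\to\infty$. Then $\xi\to|\mu_0-\mu_1|$. Coupling slot by slot shows that the slotted process is within total variation distance $\mu_i^2/\nu$ of the Poisson process. Thus $G_\nu(0)\to\sum_s\min\{P_0(s),P_1(s)\}$, and the lemma follows.

\section{Proof of Lemma \ref{lem:zero}}\label{app:zero}

For part (a), let $\mJ$ be maximal under inclusion among the index sets with sum zero, the empty set being allowed. Suppose that at least $2\Lambda$ positive terms and at least $2\Lambda$ negative terms lie outside $\mJ$. Starting from zero, add $2\Lambda$ of these terms one at a time. Take a new positive term when the running sum is at most zero, and a new negative term otherwise. The $2\Lambda+1$ running sums lie in $\{-\Lambda+1,\dots,\Lambda\}$, so two of them coincide. The terms added between these two sum to zero, contradicting the maximality of $\mJ$.

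Outside $\mJ$, the terms of one sign therefore have absolute values summing to at most $2\Lambda^2$. The sum of all terms outside $\mJ$ has absolute value $\Gamma$, so the terms of the other sign contribute at most $2\Lambda^2+\Gamma$. This proves (a).

For part (b), let $\mJ$ be maximal among the index sets with sum in $[0,2\Lambda)$. If its sum is less than $\Lambda$, no positive term lies outside $\mJ$. If its sum is at least $\Lambda$, no negative term does. In either case,
\begin{align*}
\sum_{j\notin\mJ}|\delta_j|=\Big|\sum_{j\notin\mJ}\delta_j\Big|\le\Gamma+2\Lambda.
\end{align*}

\end{document}
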